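# On the Best Possible Restricted Isometry of a Khatri-Rao Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how good a restricted isometry the columnwise Khatri-Rao product of $d$ matrices can be when its factors are chosen freely. Let the factors have $n$ columns and $m_1,\dots,m_d$ rows (at least two each if complex, three if real), and put $M=\prod_l m_l$. For $n\ge M^{1+\gamma}$ with $\gamma>0$ fixed, we determine the largest order at which the restricted isometry constant can be at most $1/2$, up to a factor polynomial in $d$. In the complex case it is
$$K=\sup_{s>1}\Big[\frac1n\prod_{l=1}^d\binom{m_l+s-1}{s}\Big]^{1/(s-1)}.$$
For fixed $d$ this is of order $\prod_l(1+m_l/\log n)$, so no design avoids paying one logarithm for each large factor. For many factors of a fixed size, and $n$ a fixed power of $M$, it gives an exact exponent, which is smaller than one. At lower orders the structure costs nothing. For a fixed number of large factors of equal size, polynomially many columns, and $\log n\le k\le M^{1-\gamma}$, the least restricted isometry constant of order $k$ is $\Theta(\sqrt{k\log n/M})$, as it is for unstructured matrices. Factors drawn from BCH codes attain this value, while uniformly random factors do not.

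**Index Terms:** Khatri-Rao product, restricted isometry property, compressive sensing, converse bounds, random tensors.

## I. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A_l\in\mathbb F^{m_l\times n}$ have columns $a_{l,1},\dots,a_{l,n}$. The Khatri-Rao (KR) product $\Phi=A_1\odot\cdots\odot A_d$ has $M=m_1\cdots m_d$ rows, and its columns are
$$\phi_j=a_{1,j}\otimes\cdots\otimes a_{d,j},\qquad 1\le j\le n.$$
Recovery of a sparse vector $x$ from $\Phi x$ is commonly analyzed through the restricted isometry constant (RIC)
$$\delta_k(\Phi)=\max_{|S|\le k}\|\Phi_S^H\Phi_S-I\|.$$
When this constant is small, $\Phi$ has the restricted isometry property (RIP) of order $k$.

Khanna and Murthy [1] proved that $\delta_k(A\odot B)\le\max(\delta_k(A),\delta_k(B))^2$ for $m\times n$ RIP matrices with unit columns. They also bounded the RIC for subgaussian factors. They asked what happens for $k>m$, and proposed extending the analysis to three or more factors.

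We study the extremal problem behind these questions. For a given shape $(m_1,\dots,m_d;n)$, define
$$\delta_k^*=\inf_{A_1,\dots,A_d}\delta_k(A_1\odot\cdots\odot A_d),$$
and let $k^*$ be the largest $k\le n$ for which some product of this shape has $\delta_k\le1/2$.

### A. Applications involving Khatri-Rao matrices

*1) Covariance matching.* Uncorrelated sources with powers $x$, observed through $A$, have vectorized covariance $(\bar A\odot A)x$ [2]. Cross-covariances of two systems give products with distinct factors. The factors are pilot sequences or array responses, which the designer chooses. It therefore matters whether a loss observed for random factors can be removed by design.

*2) Multiway models.* The unfoldings of a PARAFAC model are built from KR products of its loading matrices [3], [4]. The number of factors grows with the order of the tensor, so constants exponential in $d$ cannot be ignored.

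### B. Related Work

For unstructured matrices with $n\ge2M$, the optimal RIP order is $\Theta(1+M/\log(n/M))$ [5].

Fengler and Jung [6] proved that the centered self product of a random matrix has RIP order $cm^2/\log^2(en/m^2)$. They used the theorem of Adamczak *et al.* [7] on independent subexponential columns. Guédon *et al.* [8] treat heavier tails, which covers random factors for fixed $d$. Under a moment assumption alone their bound loses a power of $n/k$, so it does not give the correct exponent when $d$ grows. All of these results concern random ensembles. They leave open whether designed factors do better.

Singular values of the whole random product are studied in [4], [9], [10]. Transposed KR products are analyzed as subspace embeddings in [11].

Our proofs adapt several known ideas.

- Averaging over a random center is the Elias–Bassalygo argument from coding theory.
- Theorem 2 uses the tensor power and rank method of Welch [12] and Alon [13].
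- Theorem 3 follows the two-step discrepancy argument of Erdős and Spencer [14].
- Bounding sparse quadratic forms by decoupling, order statistics and recursion on the support comes from [7], [8], [15].

### C. Main Contributions

Throughout, $m_l\ge2$ if $\mathbb F=\mathbb C$, and $m_l\ge3$ if $\mathbb F=\mathbb R$. Put $\eta=1$ in the complex case and $\eta=1/2$ in the real case. Define
$$D_s=\prod_{l=1}^d\frac{\Gamma(\eta)\,\Gamma(\eta m_l+s)}{\Gamma(\eta+s)\,\Gamma(\eta m_l)},\qquad K_s=\Big(\frac{D_s}{n}\Big)^{1/(s-1)},\qquad K=\sup_{s>1}K_s. \tag{1}$$

1. For $n\ge M^{1+\gamma}$, the optimal order $k^*$ equals $K$ up to a factor $(2d)^{C_\gamma}$ (Theorem 5). This is our main result. It places no further restriction on the number or sizes of the factors, and its upper bound holds for every design.
2. A related loss affects every decoder with an $\ell_2/\ell_1$ guarantee (Theorem 2). It is exponential in $d$ once $n\ge2M^2$.
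3. Fix $d\ge2$ and take large factors of equal size. For $M^{1+\gamma}\le n\le M^{1/\gamma}$ and $\log n\le k\le M^{1-\gamma}$, we show that $\delta_k^*\asymp\sqrt{k\log n/M}$ (Theorems 3 and 6).

Sections II and III state the deterministic and probabilistic bounds. Sections IV and V prove the former, and Sections VI and VII prove the latter. Section VIII concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The submatrix $\Phi_S$ consists of the columns indexed by $S$, and $[n]=\{1,\dots,n\}$. The $\ell_1$ distance from $x$ to the $k$-sparse vectors is $\sigma_k(x)_1$. Logarithms are natural unless a base is shown. The constants $c,C>0$ are absolute unless a dependence is indicated, and $\asymp$ denotes equality up to constant factors.

## II. Deterministic Bounds

The results in this section hold for all factors. The factors may be repeated, conjugated or unnormalized.

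**Theorem 1.** *Let $0<\gamma\le1$ and $n\ge M^{1+\gamma}$. If $k\le n$ and $\delta_k(A_1\odot\cdots\odot A_d)\le1/2$, then*
$$k\le5(900d)^{1/\gamma}K.$$

*Proof:* See Section V-A.

The RIP is only a sufficient condition for recovery. The next bound depends on the kernel alone, so it also survives any preconditioning.

**Theorem 2.** *Let $s\ge1$ be an integer, put $N_s=\prod_l\binom{m_l+s-1}{s}$, and suppose that $n\ge2N_s$. Let $\Phi$ be any KR product of the given shape. If some map $\Delta$ satisfies*
$$\|x-\Delta(\Phi x)\|\le C_0\,k^{-1/2}\sigma_k(x)_1\quad\text{for all }x\in\mathbb F^n,$$
*then $k\le4C_0^2(2N_s)^{1/s}$.*

*Proof:* See Section V-B.

*Remark 1:* For $n\ge2M^2$, taking $s=2$ gives $k\le6C_0^2(3/4)^{d/2}M$. If all $m_l=m$ and $2M\le n\le M^m$, taking $s=\lfloor\log_M(n/2)\rfloor$ gives $k\le C_0^2M(C\log M/\log n)^d$.

The last bound does not use the KR structure. It adds a logarithm to the standard lower bound of order $\sqrt{k/M}$ [5, Ch. 6].

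**Theorem 3.** *Let $\Phi\in\mathbb F^{M\times n}$ with $n\ge64M$, and let $2\le k\le n$. Then*
$$\delta_k(\Phi)\ge\min\Big\{\frac12,\ c\sqrt{\frac kM\min\Big(k,\log\frac nM\Big)}\Big\}.$$

*Proof:* See Section V-C.

## III. Probabilistic Bounds

We call the factors *spherical* if all their columns are independent and uniform on the unit spheres of the spaces $\mathbb F^{m_l}$.

**Theorem 4.** *Let $n\ge2$, $s>1$ and $\alpha=(s-1)/(2s)$. Form a KR product of spherical factors with $2n$ columns. With probability at least $1/2$, it has an $n$-column submatrix $\Phi$ such that, for all $k\le n$,*
$$\delta_k(\Phi)\le z_k+z_k^2,\qquad z_k=\Big(\frac{700d}{\alpha}\Big)^{2/\alpha}\Big(\frac k{K_s}\Big)^\alpha.$$

*Proof:* See Section VII-A.

The submatrix is found by deleting one column from each highly correlated pair. It is again a KR product. Combining Theorems 1 and 4 gives the main result.

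**Theorem 5.** *For each $0<\gamma\le1$ there is a constant $C_\gamma$ such that every shape with $n\ge M^{1+\gamma}$ satisfies*
$$(2d)^{-C_\gamma}K\le k^*\le(2d)^{C_\gamma}K. \tag{2}$$
*In particular:*

*(a) With constants depending only on $d$ and $\gamma$,*
$$k^*\asymp\prod_{l=1}^d\Big(1+\frac{m_l}{\log n}\Big).$$

*(b) Fix $m$ and $\rho>1$. Let all $m_l=m$ and $n=\lceil M^\rho\rceil$. As $d\to\infty$, we have $\log k^*=E(m,\rho)\log M+O(\log d)$, where*
$$E(m,\rho)=\sup_{s>1}\frac1{s-1}\Big(\log_m\frac{\Gamma(\eta)\Gamma(\eta m+s)}{\Gamma(\eta+s)\Gamma(\eta m)}-\rho\Big)\in(0,1).$$

*Proof:* See Section VII-B and the Appendix.

*Remark 2:* Part (a) says that the best order of the product is, up to constants, the product of the best orders of its factors. Its lower bound is essentially available from [7], [8]. The new content of (a) is that no design does better.

*Remark 3:* For $n\le M$, a KR product can have orthonormal columns. Part (b) shows that the exponent drops discontinuously once $\rho>1$. In the complex case,
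$$\lim_{\rho\downarrow1}E(m,\rho)=\frac{\frac12+\frac13+\cdots+\frac1m}{\log m}. \tag{3}$$
For $m=2$ this limit is about $0.721$, and $E(2,2)\approx0.167$. Unstructured matrices have exponent $1$ for every $\rho$.

At orders polynomially below $M$, different factors are needed.

**Theorem 6.** *Fix $d\ge2$ and $0<\gamma<1$. Let all $m_l=m\ge m_0(d,\gamma)$, and let $M\le n\le M^{1/\gamma}$ and $k\le M^{1-\gamma}$. There are real factors with*
$$\delta_k(A_1\odot\cdots\odot A_d)\le C_{d,\gamma}\sqrt{\frac{k\log n}{M}}.$$
*If also $n\ge M^{1+\gamma}$ and $k\ge\log n$, then $\delta_k^*\asymp\sqrt{k\log n/M}$, with constants depending only on $d$ and $\gamma$.*

*Proof:* The first claim is proved in Section VII-C. The second follows from the first and Theorem 3.

*Remark 4:* In the range of the second claim, spherical factors have $\delta_k\ge c_{d,\gamma}\sqrt{k\log^dn/M}$ with probability at least $1-e^{-ck}$ (Section VII-D). They therefore miss the optimum by a factor of order at least $(\log n)^{(d-1)/2}$.

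## IV. Preliminaries for the Deterministic Bounds

Let $u=u_1\otimes\cdots\otimes u_d$, where the $u_l$ are independent uniform unit vectors. For every unit product vector $\phi$, the variable $|\langle\phi,u\rangle|^2$ has the law of $\beta=\prod_l\beta_l$. Here the $\beta_l$ are independent with laws $\mathrm{Beta}(\eta,\eta(m_l-1))$. Thus
$$\mathbb E\beta^s=1/D_s,\qquad D_1=M.$$

Write $b_s=D_s^{-1/s}$ and $\psi(s)=\log D_s$. For $s\ge1$, Jensen's inequality and Stirling's formula give
$$D_s\le M^s,\qquad c^d\prod_l\Big(1+\frac{m_l}s\Big)\le\frac1{b_s}\le C^d\prod_l\Big(1+\frac{m_l}s\Big). \tag{4}$$
Since $D_s\to\infty$ as $s\to\infty$, we have $K>1$. If $n\ge M$, then (4) gives $K\le M$. Both (4) and the next lemma hold for all $m_l\ge1$.

**Lemma 1.** *For $t\ge s>0$,*
$$0\le-\psi''(s)\le d/s,\qquad b_t\le(t/s)^db_s.$$
*For $s\ge1$, we have $\mathbb P(\beta\ge b_s/2)\ge16^{-ds}$.*

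*Proof:* Recall that $(\log\Gamma)''(x)=\sum_{j\ge0}(x+j)^{-2}$. Hence each factor contributes to $-\psi''(s)$ a nonnegative amount that is at most
$$\sum_{j\ge0}(s+\tfrac12+j)^{-2}\le\int_s^\infty x^{-2}dx=\frac1s.$$
As $\psi(0)=0$, it follows that $\psi(s)-s\psi'(s)=-\int_0^sx\psi''(x)\,dx\le ds$. Therefore $(\log b_s)'\le d/s$, which integrates to the second claim.

Finally, the Paley–Zygmund inequality gives
$$\mathbb P(\beta^s\ge b_s^s/2)\ge\tfrac14(b_s/b_{2s})^{2s}\ge4^{-1-ds}\ge16^{-ds}.\qquad\blacksquare$$

The following lemma shows that moments capture the tail of $\beta$ with a loss that is only polynomial in $d$ and $s$.

**Lemma 2.** *The function $F(y)=\mathbb P(\beta\ge e^{-y})$ is continuous and vanishes at $0$. Its logarithm is concave and differentiable on $(0,\infty)$. For $s\ge1$,*
$$\sup_{y>0}e^{-sy}F(y)\ge\frac1{5\sqrt{ds}\,D_s}.$$

*Proof:* The density of $-\log\beta_l$ on $(0,\infty)$ is proportional to $e^{-\eta y}(1-e^{-y})^{\eta(m_l-1)-1}$. It is log-concave because $\eta(m_l-1)\ge1$. Convolutions of log-concave densities are log-concave, and so are their distribution functions. This proves the first assertions, since $F$ is the distribution function of $Y=-\log\beta$.

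Let $Y_s$ have the law of $Y$ reweighted by $D_se^{-sY}$. Its variance is $-\psi''(s)\le d/s$. Add to it an independent exponential variable of rate $s$. The sum has density $sD_se^{-sy}F(y)$ and variance at most $(ds+1)/s^2$.

A density bounded by $B$ has variance at least $1/(12B^2)$. Hence the supremum is at least $D_s^{-1}(12(ds+1))^{-1/2}$, which gives the claim. ∎

## V. Proofs of the Deterministic Bounds

### A. Proof of Theorem 1

Any $k$ columns are linearly independent, so $k\le M$. Since $K>1$, we may assume that $M^\gamma>900d$.

Rescale the columns to unit norm. Their squared norms were at least $1/2$, so afterwards
$$\sum_{j\in S}|\langle\phi_j,w\rangle|^2\le3\qquad(|S|\le k,\ \|w\|=1). \tag{5}$$

By Lemma 2 with $s=1$, the function $ne^{-y}F(y)$ has supremum at least $n/(5\sqrt d\,M)>4$. Let $y_0>0$ be the first point at which it equals $4$.

For the random product vector $u$, the expected number of indices with $|\langle\phi_j,u\rangle|^2\ge e^{-y_0}$ is $nF(y_0)=4e^{y_0}$. Some realization of $u$ has at least this many such indices. If $k>3e^{y_0}$, this contradicts (5). Thus
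$$k\le3e^{y_0}. \tag{6}$$

It remains to bound $y_0$. Put $s=(\log F)'(y_0)$. The concave function $\log F(y)-y$ takes larger values to the right of $y_0$, so $s>1$. By concavity, $e^{-sy}F(y)$ is maximal at $y_0$. Lemma 2 now yields
$$e^{(s-1)y_0}\le20\sqrt{ds}\,D_s/n. \tag{7}$$

The left side is at least $1$, and $D_s/n\le M^{s-1-\gamma}$. If $s-1<\gamma/2$, then (7) gives $M^{\gamma/2}\le25\sqrt d$, contrary to our assumption. Hence $s-1\ge\gamma/2$. Using $s^{1/(s-1)}\le e$, we obtain from (6) and (7) that
$$k\le3(20\sqrt{ds})^{1/(s-1)}K_s\le3\sqrt e\,(400d)^{1/\gamma}K.\qquad\blacksquare$$

### B. Proof of Theorem 2

Put $t=(2N_s)^{1/(2s)}$. We claim that some column has a representation $\phi_i=\sum_{j\ne i}c_j\phi_j$ with $\|c\|_1\le t$.

Suppose not. By separation, for each $i$ there is a linear functional $f_i$ with $f_i(\phi_i)=1$ and $|f_i(\phi_j)|\le1/t$ for $j\ne i$. Define
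$$B_{ij}=f_i(\phi_j)^s=f_i^{\otimes s}(\phi_j^{\otimes s}).$$
After reordering tensor positions, every $\phi_j^{\otimes s}$ lies in $\bigotimes_l\mathrm{Sym}^s(\mathbb F^{m_l})$. Hence $\operatorname{rank}B\le N_s$. On the other hand,
$$\operatorname{rank}B\ge\frac{|\operatorname{tr}B|^2}{\|B\|_F^2}>\frac{n^2}{n+n^2t^{-2s}}\ge N_s.$$
This contradiction proves the claim.

The kernel therefore contains a vector $x$ with $\|x\|\ge1$ and $\|x\|_1\le1+t\le2t$. The guarantee at the zero vector forces $\Delta(0)=0$. The guarantee at $x$ then gives $1\le2C_0t/\sqrt k$. ∎

### C. Proof of Theorem 3

Assume that $\delta=\delta_k(\Phi)<1/2$, and put $r=\lfloor k/2\rfloor$. Let $G$ be the Gram matrix after the columns are normalized. For disjoint sets $U,V$ of size at most $r$,
$$\|G_{V,U}\|\le2\delta<1,\qquad\|G_{V,V}\|\le3.$$

Since $G$ has trace $n$ and rank at most $M$, we have $\|G\|_F^2\ge n^2/M$. Let $V$ index the $r$ rows of largest norm, and put $g_j=G_{V,j}\in\mathbb F^r$. Then
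$$\sum_{j\notin V}\|g_j\|^2\ge\frac{rn}M-3r\ge\frac{rn}{2M}.$$
Each term is at most $1$. Hence at least $rn/(4M)$ indices $j\notin V$ satisfy $\|g_j\|^2\ge r/(4M)$.

Let $s=\log_{16}(n/(4M))\ge1$, and let $w$ be a uniform unit vector in $\mathbb F^r$. Apply Lemma 1 and (4) with a single factor of dimension $r$. For each of these indices, with probability at least $4M/n$,
$$|\langle g_j,w\rangle|^2\ge c\,\frac rM\cdot\frac s{r+s}.$$
Some $w$ therefore satisfies this inequality on a set $U$ of $r$ indices. It follows that
$$4\delta^2\ge\|G_{V,U}\|^2\ge c\,\frac rM\cdot\frac{rs}{r+s}.$$
As $r\asymp k$ and $s\asymp\log(n/M)$, the theorem follows. ∎

## VI. Preliminaries for the Probabilistic Bounds

### A. Moments of product vectors

**Lemma 3.** *Let $s\ge1$. Suppose that $a_1,\dots,a_d$ are independent and that $(\mathbb E|\langle a_l,z\rangle|^{2s})^{1/s}\le\tau_l\|z\|^2$ for all $z$. Then every tensor $Z$ satisfies*
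$$\big(\mathbb E|\langle a_1\otimes\cdots\otimes a_d,Z\rangle|^{2s}\big)^{1/s}\le\tau_1\cdots\tau_d\|Z\|^2.$$

*Proof:* This is the usual tensorization argument. Let $Z_i$ be the slices of $Z$ along the first mode, and put $a'=a_2\otimes\cdots\otimes a_d$. After conditioning on $a'$, the left side is at most $\tau_1$ times the $L_s$ norm of $\sum_i|\langle a',Z_i\rangle|^2$. Apply the triangle inequality in $L_s$ and induct. ∎

### B. A criterion for the RIP

For each nonempty set $V$ of column indices, fix a $1/2$-net $\mathcal N_V$ of the unit sphere of $\mathbb F^V$ with at most $25^{|V|}$ points.

**Definition 1.** Let $h\ge8$ be a power of two, let $0<\alpha\le1/2$, and let $\kappa>0$. A matrix $\Phi$ with unit columns is *$(h,\alpha,\kappa)$-regular up to $k$* if the following holds. For all $v\le k$, all $V$ with $1\le|V|\le v$, and all $y\in\mathcal N_V$, fewer than $hv$ indices $i\notin V$ satisfy
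$$|\langle\phi_i,\Phi y\rangle|>\kappa v^{\alpha-1/2}\max(1,\|\Phi y\|). \tag{8}$$

Regularity is preserved when columns are deleted.

**Lemma 4.** *Suppose that $\Phi$ is $(h,\alpha,\kappa)$-regular up to $k$, and that $|\langle\phi_i,\phi_j\rangle|\le\kappa$ for $i\ne j$. Then $\delta_k(\Phi)\le z+z^2$, where $z=(24h/\alpha)^{2/\alpha}\kappa k^\alpha$.*

*Proof:* Put $\lambda=1+\delta_k(\Phi)$. Let $Q_r$ be the maximum of $\|\Phi_U^H\Phi_V\|$ over disjoint sets of size at most $r$. Let $H$ be the least power of two with
$$6\sqrt h\,(h/H)^\alpha\le\alpha/4. \tag{9}$$
Then $2h\le H\le2h(24\sqrt h/\alpha)^{1/\alpha}$.

*Step 1: an $\ell_1$ estimate.* Let $r$ be a power of two with $H\le r<2k$, and put $v=r/H$. Fix disjoint sets $U,V$ of size at most $r$.

Take $V'\subseteq V$ with $|V'|\le v$, and take $y\in\mathcal N_{V'}$. By Cauchy–Schwarz, the indices satisfying (8) contribute at most $\sqrt{hv}\,Q_{hv}$ to $\|\Phi_U^H\Phi y\|_1$. The other indices contribute at most $r\kappa\sqrt\lambda\,v^{\alpha-1/2}$. Passing from the net to the sphere costs a factor $2$.

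Now split $V$ into at most $H$ such sets. The norms of the corresponding pieces of a vector $y$ sum to at most $\sqrt H\|y\|$. Hence every $y$ supported on $V$ satisfies
$$\|\Phi_U^H\Phi y\|_1\le2\sqrt r\,\big(\sqrt h\,Q_{hv}+H\kappa\sqrt\lambda\,v^\alpha\big)\|y\|. \tag{10}$$

*Step 2: recursion.* Let $x$ and $y$ be unit vectors supported on $U$ and $V$. Write $x=x'+x''$, where $x'$ keeps the $r/2$ largest entries, and split $y$ in the same way. The entries of $x''$ and $y''$ have modulus at most $\sqrt{2/r}$. We have
$$\langle\Phi x,\Phi y\rangle=\langle\Phi x',\Phi y'\rangle+\langle\Phi x'',\Phi y\rangle+\langle\Phi x',\Phi y''\rangle.$$
Bound the last two terms by (10), exchanging $U$ and $V$ for the final one. This gives
$$Q_r\le Q_{r/2}+6\sqrt h\,Q_{hr/H}+6H\kappa\sqrt\lambda\,r^\alpha. \tag{11}$$

Put $B=24H\kappa\sqrt\lambda/\alpha$. We claim that $Q_r\le Br^\alpha$ for all powers of two $r<2k$. For $r<H$, this follows from $Q_r\le r\kappa$. For larger $r$, induction together with (9) and (11) gives
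$$Q_r\le Br^\alpha(2^{-\alpha}+\alpha/4+\alpha/4)\le Br^\alpha,$$
because $1-2^{-\alpha}\ge\alpha/2$.

*Step 3: decoupling.* Let $x$ be a unit $k$-sparse vector, and let $T$ be a uniformly random set of indices. Then
$$\|\Phi x\|^2-1=4\,\mathbb E\langle\Phi x_T,\Phi x_{T^c}\rangle.$$
Since $\|x_T\|\|x_{T^c}\|\le1/2$, we get $\delta_k\le2Q_k$. Therefore
$$\delta_k\le3Bk^\alpha=\frac{72H}{\alpha}\kappa k^\alpha\sqrt{1+\delta_k}\le z\sqrt{1+\delta_k}.$$
Solving this inequality gives $\delta_k\le z+z^2$. ∎

**Lemma 5.** *Let $\Phi$ have $N\ge k$ independent unit columns. For each $V$ with $|V|\le k$, let $\mathcal G_V$ be an event determined by the columns in $V$. Suppose that, conditionally on those columns and on $\mathcal G_V$, each event (8) has probability at most*
$$p_v=\Big(\frac v{e^2N}\Big)^{1+8/h}.$$
*Then the probability that all $\mathcal G_V$ hold and $\Phi$ is not $(h,\alpha,\kappa)$-regular up to $k$ is at most $1/N$.*

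*Proof:* For fixed $(v,V,y)$, the events (8) are conditionally independent. At least $hv$ of them occur with probability at most
$$\Big(\frac{eNp_v}{hv}\Big)^{hv}\le\Big(\frac v{e^2N}\Big)^{8v}.$$
For each $v$ there are at most $(25eN/v)^v$ pairs $(V,y)$. The union bound is therefore at most $\sum_{v=1}^ke^{-11v}(v/N)^{7v}\le1/N$. ∎

### C. Two classical facts

*Dual BCH codes* [16]. Let $m$ be a power of two with $m>2q+1$. Choose $c_0\in\mathrm{GF}(2)$ and $c_1,\dots,c_q\in\mathrm{GF}(m)$ independently and uniformly, and set
$$a(x)=m^{-1/2}(-1)^{c_0+\operatorname{Tr}(c_1x+c_2x^3+\cdots+c_qx^{2q-1})},\qquad x\in\mathrm{GF}(m). \tag{12}$$
By the BCH bound, the signs are uniform and $2q$-wise independent. By the Weil–Carlitz–Uchiyama bound, two such vectors with different $(c_1,\dots,c_q)$ have inner product at most $2q/\sqrt m$ in modulus.

*Bonami's inequality* [17, Ch. 9]. A real polynomial $f$ of degree at most $r$ in independent uniform signs satisfies $\|f\|_{L_q}\le(q-1)^{r/2}\|f\|_{L_2}$ for $q\ge2$.

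## VII. Proofs of the Probabilistic Bounds

### A. Proof of Theorem 4

Put $N=2n$ and $t=s(1+1/d)$. Let $h$ be the power of two in $[8d,16d)$, and set
$$\kappa^2=e\,b_s(e^2N)^{1/s}.$$
By (1), $\kappa\le7K_s^{-\alpha}$.

Lemma 1 gives $b_t\le eb_s$. Thus the slightly higher moment $t$ costs only a constant. Apply Lemma 3 at order $t$ and Markov's inequality, noting that $2\alpha-1=-1/s$. The conditional probability of (8) is at most
$$\Big(\frac{b_t}{\kappa^2v^{-1/s}}\Big)^t\le\Big(\frac v{e^2N}\Big)^{1+1/d}\le p_v.$$
By Lemma 5, with every $\mathcal G_V$ the sure event, the product is regular up to $n$ except with probability $1/N\le1/4$.

The same estimate with $v=1$ shows that a given pair of columns has inner product exceeding $\kappa$ in modulus with probability at most $1/(e^2N)$. The expected number of such pairs is at most $n/e^2$. So there are at most $n$ of them, except with probability $e^{-2}$.

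With probability at least $1/2$, both conclusions hold. Delete one column from each such pair and retain any $n$ of the remaining columns. Lemma 4 applies to the result. Finally, $7(384d/\alpha)^{2/\alpha}\le(700d/\alpha)^{2/\alpha}$. ∎

### B. Proof of (2)

The upper bound is Theorem 1.

For the lower bound, choose $s>1$ with $K_s\ge\max(1,K/2)$. Then $M^s\ge D_s\ge n$. Hence $s\ge1+\gamma$ and $\alpha\ge\gamma/4$.

Theorem 4 gives a product with $\delta_k<1/2$ whenever $z_k\le1/3$. This holds for all
$$k\le3^{-1/\alpha}(700d/\alpha)^{-2/\alpha^2}K_s.$$
Since $k^*\ge1$, rounding down costs at most a factor $2$. Thus $k^*\ge(2d)^{-C_\gamma}K$. ∎

### C. Proof of Theorem 6

In this proof, constants may depend on $d$ and $\gamma$. We may assume that $m$ is a power of two. Otherwise, use the largest power of two below $m$, halve $\gamma$, and pad the factors with zero rows. A real matrix has the same RIC over both fields, so we work over $\mathbb R$.

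Put $\varepsilon=\gamma/4$ and fix an even integer $q\ge48d/\gamma^2$. Then
$$n^{4/q}\le m^\varepsilon,\qquad m^{-\varepsilon q/2}\le n^{-6}. \tag{13}$$
Draw all columns of all factors independently. The columns of $A_1$ are uniform on $\{\pm m^{-1/2}\}^m$. The columns of $A_2,\dots,A_d$ follow (12). For nonempty $J\subseteq[d]$, let $\Phi^J$ be the KR product of the factors in $J$.

*Step 1: rough bounds for all subproducts.* Each factor column $a$ has $2q$-wise independent signs. Hence $\mathbb E\langle a,z\rangle^{2q}\le(q/m)^q\|z\|^{2q}$.

Take $h=8$, $\alpha=1/2$ and $\kappa^2=(q/m)^{|J|}n^{4/q}$. By Lemma 3, each event (8) for $\Phi^J$ has conditional probability at most $n^{-4}\le p_v$. The same estimate bounds all pairwise inner products by $\kappa$, except with probability $n^{-2}$. By Lemmas 4 and 5, with probability at least $1-2^{d+1}/n$,
$$\|\Phi^J_S\|^2\le C\big(1+|S|\,m^{\varepsilon-|J|}\big)\qquad\text{for all }J\ne\emptyset\text{ and all }S. \tag{14}$$

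Let $\mathcal G_V$ be the event that (14) holds for all $S\subseteq V$. Fix $V$ with $|V|\le k$, condition on its columns, and assume $\mathcal G_V$. Let $y$ be a unit vector supported on $V$, and let $\phi=a_1\otimes\cdots\otimes a_d$ be a column outside $V$. Then
$$\langle\phi,\Phi y\rangle=\langle a_1,w(y)\rangle,\qquad w(y)=\sum_{j\in V}y_j\Big(\prod_{l\ge2}\langle a_l,a_{l,j}\rangle\Big)a_{1,j}.$$
We show that $\|w(y)\|^2\le Cm^{1-d}$ except with probability $2n^{-5}$. Write $y=y'+y''$, where $y'$ keeps the $v_0=\lceil\sqrt m\rceil$ largest entries.

*Step 2: the large entries.* Except with probability $dkm^{-q}\le n^{-5}$, no $a_l$ with $l\ge2$ shares its coefficients $(c_1,\dots,c_q)$ with a column $a_{l,j}$, $j\in V$. Every product of inner products in $w(y')$ then has modulus at most $(2q/\sqrt m)^{d-1}$. By (14) with $J=\{1\}$ and $|S|\le v_0$, we get $\|w(y')\|^2\le Cm^{1-d}$.

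*Step 3: the remaining entries.* Put $Z=\Phi y''$. By (14), $\|Z\|\le C$. For nonempty $J\subseteq\{2,\dots,d\}$, let
$$Z_J=\Phi^J\operatorname{diag}(y'')(\Phi^{[d]\setminus J})^T$$
be the unfolding of $Z$ whose rows are indexed by the modes in $J$.

Sort the entries of $y$ by decreasing modulus. Split $y''$ into the blocks of ranks $v+1,\dots,2v$, for $v=v_0,2v_0,4v_0,\dots$ below $k$. A block has at most $v$ entries, each of modulus at most $v^{-1/2}$. By (14), its contribution to $Z_J$ has squared operator norm at most
$$\frac Cv(1+vm^{\varepsilon-|J|})(1+vm^{\varepsilon-d+|J|})\le C\big(m^{-1/2}+2m^{\varepsilon-1}+km^{2\varepsilon-d}\big)\le Cm^{-2\varepsilon}.$$
There are at most $C\log m$ blocks, so $\|Z_J\|\le Cm^{-\varepsilon/2}$. Consequently,
$$\|Z_JZ_J^T\|_F\le\|Z_J\|\,\|Z_J\|_F\le Cm^{-\varepsilon/2}. \tag{15}$$

Write $a_l=\xi^l/\sqrt m$ and $X=m^{d-1}\|w(y'')\|^2$. Expand the square, and group the terms by the set $J$ of modes in which the two indices differ. This gives
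$$X-\|Z\|^2=\sum_{\emptyset\ne J\subseteq\{2,\dots,d\}}\ \sum_{\substack{i,i'\in[m]^J\\ i_l\ne i'_l\text{ for all }l\in J}}(Z_JZ_J^T)_{i,i'}\prod_{l\in J}\xi^l_{i_l}\xi^l_{i'_l}.$$
Each monomial occurs at most $2^d$ times. For fully independent signs, (15) therefore bounds the $L_2$ norm of this polynomial by $Cm^{-\varepsilon/2}$. Bonami's inequality gives a bound of the same form in $L_q$.

The $q$th power of the polynomial has degree at most $2q$ in each $\xi^l$. Its expectation is thus unchanged under (12). Since $q$ is even, Markov's inequality and (13) give
$$\mathbb P(X>\|Z\|^2+1)\le Cm^{-\varepsilon q/2}\le n^{-5}$$
for large $m$. Together with Step 2, this proves the claimed bound on $\|w(y)\|$.

*Step 4: conclusion.* The vector $a_1$ is independent of $w(y)$. By Hoeffding's inequality, except with probability $2n^{-5}$,
$$\langle a_1,w(y)\rangle^2\le\frac{10\log n}{m}\|w(y)\|^2.$$
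Hence, for $\kappa^2=C\log n/M$, on $\mathcal G_V$ we have
$$\mathbb P\big(|\langle\phi,\Phi y\rangle|>\kappa\ \big|\ \Phi_V\big)\le4n^{-5}\le n^{-4}.$$

For singletons $V$, the event $\mathcal G_V$ always holds. So all pairwise inner products are at most $\kappa$ in modulus, except with probability $n^{-2}$. By Step 1 and Lemma 5, $\Phi$ is $(8,1/2,\kappa)$-regular up to $k$, except with probability $C/n$. Lemma 4 completes the proof, since $\kappa^2k\le1$ for large $m$. ∎

### D. Proof of Remark 4

Take $s=d^{-1}\log_{16}(n/(4k))$, which has order $\log n$. Condition on $\phi_1$. By Lemma 1, the other columns independently satisfy $|\langle\phi_1,\phi_j\rangle|^2\ge b_s/2$, each with probability at least $4k/n$. By the Chernoff bound, at least $k-1$ of them do so with probability at least $1-e^{-ck}$.

On this event, one column of a $k\times k$ principal submatrix of $\Phi^H\Phi-I$ has squared norm at least $(k-1)b_s/2$. By (4), $b_s\ge c_{d,\gamma}\log^dn/M$. ∎

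## VIII. Conclusions

For $n\ge M^{1+\gamma}$, the single quantity $K$ gives the best RIP order of a KR product, up to a factor polynomial in the number of factors. The loss relative to unstructured matrices is logarithmic for each large factor when $d$ is fixed, and polynomial in $M$ when there are many small factors. No choice of factors removes it. In the range of Theorem 6, by contrast, suitable factors match the best unstructured matrices up to constants.

Several questions are not settled here.

- We have not determined $\delta_k^*$ for $k=M^{1-o(1)}$ with $k=o(K)$. For fixed $d$, equal factor sizes and polynomial $n$, our results suggest the value $\sqrt{k\log n/M}+k\log^dn/M$.
- Theorem 2 is in general weaker than Theorem 1, so the best order for arbitrary decoders remains open.
- Our constructions are randomized and use distinct factors. For self products we prove only the converse bounds.

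## Appendix: Proof of Theorem 5(a), (b) and of (3)

*Part (a).* Put $P=\prod_l(1+m_l/\log n)$. By (2), it suffices to show that $K\asymp P$.

For $s=1+\log n$, inequality (4) gives
$$K\ge\max(1,K_s)\ge K_s^{1-1/s}=n^{-1/s}/b_s\ge c^dP.$$

Conversely, let $s>1$ and put $x=(\log n)/s$. We have $K_s\le M$ and $\log(n/M)\ge(\gamma/2)\log n$. Hence
$$K_s=K_s^{1/s}K_s^{1-1/s}\le(M/n)^{1/s}/b_s\le C^de^{-\gamma x/2}\max(1,x)^dP\le C_{d,\gamma}P.$$

*Part (b).* If $n$ is replaced by $M^\rho$ in (1), then $K$ equals $M^{E(m,\rho)}$ exactly. By (4), only $s\ge\rho$ can give $K_s\ge1$. Rounding $n$ up therefore changes $K$ by a factor of at most $2^{1/(\rho-1)}$. The asymptotic formula now follows from (2).

Let $\psi$ now refer to a single factor of size $m$. It is unbounded, so $E(m,\rho)>0$. It is strictly concave, with $\psi(0)=0$ and $\psi(1)=\log m$. Therefore
$$E(m,\rho)\le\sup_{s>1}\frac{\psi(s)-\psi(1)}{(s-1)\log m}=\frac{\psi'(1)}{\log m}<1.$$
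Exchanging the suprema over $\rho>1$ and $s>1$ shows that $E(m,\rho)$ tends to this bound as $\rho\downarrow1$. In the complex case $\psi(s)=\sum_{j=1}^{m-1}\log(1+s/j)$, which gives (3). ∎
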